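# Uniqueness of Nash Equilibrium Is Undecidable in Matrix Games Repeated Until Collision

Claude

*Autonomous unpublished manuscript*

## Abstract

In a *Repeated-Until-Collision* (RUC) game, two players keep choosing a row and a column until they choose the same index. One collects the corresponding entries of a matrix $A$, and the other pays those of a matrix $B$. Murhekar and Sharma proved that for irreducible $A=B$, every Nash equilibrium (NE) is equivalent to one stationary NE. They asked what happens when $A\ne B$.

We show that uniqueness then becomes undecidable. For every $\varepsilon>0$, it is exactly as hard as the halting problem for integer matrices with zero diagonal, positive off-diagonal entries, and $A\le B\le(1+\varepsilon)A$. The number of actions can be a sufficiently large constant, independent of $\varepsilon$. In the same class of matrices, we construct a game whose stationary NE is, up to equivalence, its only computable NE, although another NE is strictly better for both players.

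## 1 Introduction

An RUC game $(A,B)$, introduced by Murhekar and Sharma [9], is specified by two non-negative $n\times n$ matrices. In every round, the *max player* chooses an action $i$ while the *min player* chooses an action $j$. She scores $A_{ij}$ and he pays $B_{ij}$. The first round with $i=j$, called a *collision*, is the last. Each player cares about the expected total over all rounds. The model covers hand cricket and simple forms of hide-and-seek.

For irreducible matrices, there is a NE in which the max player always samples from the left Perron vector of $B$, and the min player always samples from the right Perron vector of $A$ [9]. We call it the *Perron equilibrium*.

Two uniqueness theorems are proved for it in [9].

- If only stationary strategies are allowed, it is unique exactly when every positive off-diagonal entry of $A$ is also positive in $B$.
- If all strategies are allowed and $A=B$, it is unique *up to equivalence*: every NE produces the same observable behavior.

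Uniqueness for general strategies and $A\neq B$ is left open there. The two theorems suggest two ways forward.

> *Is there a checkable criterion for uniqueness in general RUC games? Does uniqueness at least hold whenever $B$ is within a small enough factor of $A$?*

### 1.1 Our Results

The answer to both questions is no. Call a matrix *proper* if its diagonal is zero and all its other entries are positive. Call a game proper if both its matrices are. In a proper game a collision pays nothing, as in hand cricket, and the stationary NE is unique. Inequalities between matrices are entrywise.

**Theorem 1.** *There is an integer $n_0$ such that for every $n\ge n_0$ and every $\varepsilon>0$, the following problem is complete for the recursively enumerable sets under many-one reductions. Given proper $n\times n$ integer matrices with $A\le B\le(1+\varepsilon)A$, is the NE of the RUC game $(A,B)$ unique up to equivalence?*

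For $\varepsilon=0$ the answer is always yes, so the range of $\varepsilon$ is best possible. Moreover, a second equilibrium may be impossible to implement even when it is known to exist.

**Theorem 2.** *For every $\varepsilon>0$, there is a proper RUC game with integer matrices $A\le B\le(1+\varepsilon)A$ such that:*

1. *some NE is strictly better for both players than the Perron equilibrium;*
2. *in every NE that is not equivalent to the Perron equilibrium, both strategies are uncomputable.*

The upper bound in Theorem 1 holds for all proper games.

**Theorem 3.** *There is an algorithm that, given a proper RUC game with rational entries, halts iff the game's NE is unique up to equivalence.*

The lower bound has two parts. First, we build a game in which any NE that uses only cells with $A_{ij}=B_{ij}$ must simulate a counter machine forever. The machine's configuration is stored in the expected future score.

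Second, we show that *every* NE not equivalent to the Perron equilibrium enters this simulation with positive probability. Here the collision rule is essential. Perron–Frobenius theory shows that such a NE has a round in which the min player omits some action, yet each action he does use can cause a collision. In our game, the max player accepts such a round only if she is later offered almost the largest possible score. That score can be delivered only by starting the simulation exactly.

### 1.2 Related Work

The closest work is [9]. For one-shot bimatrix games, deciding whether a second NE exists is NP-hard [5], but it is decidable.

For games on graphs, undecidability is known for the existence of a NE satisfying payoff constraints. Ummels and Wojtczak [11] proved it for stochastic games with ten players, and Bouyer, Markey and Stan [2] for concurrent terminal-reward games with three. Brice, Henzinger and Thejaswini [3] recently showed that an approximate version is decidable for stopping games.

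We borrow from [11, 2] the idea of storing counters in expected payoffs that are pinned down by opposing incentives. In those reductions, the graph carries the program and the payoff constraint discards unwanted equilibria. We have two players, a single non-terminal state, and no payoff constraint.

Section 3.1 adapts the self-generation method of Abreu, Pearce and Stacchetti [1], and Theorem 3 uses their set iteration. The encoding of counters as prime exponents is Minsky's [8]. Uncomputability in repeated games has also been studied for best responses to a given computable strategy; see [4] and its references.

## 2 Preliminaries

**Notation.** Let $[1..n]=\{1,\dots,n\}$, where $n\ge2$. Let $\Delta_n$ be the set of probability vectors and $\mathbf 1$ the all-ones vector. We write $C[I,J]$ for a submatrix and $\rho_C$ for the Perron root of $C$. Perron vectors are normalized to lie in $\Delta_n$.

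We use two standard facts about a non-negative matrix $C$. A positive eigenvector of $C$ has eigenvalue $\rho_C$. If $\lambda>\rho_C$, then $(\lambda I-C)^{-1}=\sum_{t\ge0}C^t/\lambda^{t+1}\ge I/\lambda$. The condition $\lambda>\rho_C$ holds whenever $\pi^T(\lambda I-C)$ is positive for some positive vector $\pi$.

**Strategies.** A *history* is a finite sequence of non-colliding action pairs. By Kuhn's theorem [7], we may describe a randomized strategy by the distribution of its next action after each history.

The Perron equilibrium is denoted by $(x^*,y^*)$. A strategy pair is *equivalent* to it if the players use $x^*$ and $y^*$ after every history [9, Section 4.3]. Any other NE is called *non-Perron*.

A strategy is *computable* if an algorithm can approximate, to any requested precision, the probability that it answers a given list of opposing actions with a given list of its own.

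**Proposition 4** ([9, Section 4.2]). *Let $C$ be irreducible. Suppose the max player uses the left Perron vector of $C$ in every round, or the min player uses the right Perron vector of $C$ in every round. Then the expected total of the entries of $C$ is $\rho_C$, whatever the opponent does.*

## 3 Nash Equilibria in Proper RUC Games

Fix a proper game $(A,B)$. Let $a_{\min}$ and $b_{\min}$ be the smallest off-diagonal entries of $A$ and $B$, and put
$$\bar A=A-\rho_AI,\qquad \bar B=B-\rho_BI.$$

### 3.1 Gains and Continuations

The *gain* of a NE with score $a$ and cost $b$ is $(u,v)=(a-\rho_A,\ \rho_B-b)$. The Perron equilibrium has gain $(0,0)$. A *continuation* of a NE is the strategy pair that remains after a history of positive probability. The empty history is allowed.

**Definition 1.** A point $(u,v)$ is *supported* by $X\subseteq\mathbb R_{\ge0}^2$ if there are $x,y\in\Delta_n$, with supports $S,T$, and points $(u_{ij},v_{ij})\in X$ for $i\in S$, $j\in T$, $i\ne j$, such that, with $u_{ii}=v_{ii}=0$,
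$$u=(\bar Ay)_i+\sum_{j\in T}y_ju_{ij}\quad(i\in S),\qquad v=-(x^T\bar B)_j+\sum_{i\in S}x_iv_{ij}\quad(j\in T),\tag{1}$$
$$u\ge(\bar Ay)_i,\qquad v\ge-(x^T\bar B)_j\qquad(i,j\in[1..n]).\tag{2}$$

For $i\in S$ and $j\in T$, the inequalities (2) follow from (1). Whenever we discuss a NE, $x$ and $y$ denote its first-round distributions, $S$ and $T$ their supports, and $(u_{ij},v_{ij})$ the gain after the first round $(i,j)$.

**Lemma 5.** *Every NE has its gain in the box*
$$X_0=\big[0,\ (1+\rho_B/b_{\min})\max\nolimits_{i,j}A_{ij}\big]\times[0,\rho_B].$$
*Its continuations are NE, and it satisfies (1) and (2).*

*Proof.* By Proposition 4, the max player can secure $\rho_A$ and the min player can secure $\rho_B$. Hence $u,v\ge0$. Each round without a collision costs at least $b_{\min}$, so the expected number of rounds is at most $1+\rho_B/b_{\min}$. This gives the box.

Since payoffs are finite, an improvement after a history of positive probability is an improvement overall. So continuations are NE.

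The score conditional on a first action $i\in S$ is $(Ay)_i+\sum_{j\in T\setminus\{i\}}y_j(\rho_A+u_{ij})$. These numbers average to $\rho_A+u$ and none exceeds it, which gives (1). Playing any $i$ and then securing $\rho_A$ yields $(Ay)_i+(1-y_i)\rho_A=\rho_A+(\bar Ay)_i$, which gives (2). The argument for the min player is symmetric. ∎

**Lemma 6.** *If $X\subseteq\mathbb R_{\ge0}^2$ is bounded and supports each of its points, then every point of $X$ is the gain of a NE.*

*Proof.* Add to $X$ the point $(0,0)$, which supports itself through $(x^*,y^*)$. The players keep track of a point of $X$ and use its distributions $x,y$. After a non-colliding pair $(i,j)\in S\times T$ they move to $(u_{ij},v_{ij})$. After any other non-colliding pair they move to $(0,0)$.

Let $(a_t,b_t)=(\rho_A+u,\rho_B-v)$ if the point after $t$ rounds is $(u,v)$, and let $a_t=b_t=0$ if the game has ended. By (1) and (2):

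- if the min player complies, the score so far plus $a_t$ is a supermartingale;
- if the max player complies, the cost so far plus $b_t$ is a submartingale;
- if both comply, both are martingales.

As $a_t\ge0$, no deviation scores more than $a_0$. If a strategy of the min player has finite expected cost, then the game ends almost surely. So $\mathbb E\,b_t\to0$, and the cost is at least $b_0$. If both comply, the expected cost is finite because $b_t$ is bounded. The game then ends almost surely, and the payoffs are exactly $a_0$ and $b_0$. ∎

### 3.2 Certifying Uniqueness

The next lemma identifies a round that every non-Perron NE must contain.

**Lemma 7.** *Every non-Perron NE has a continuation with $T\subseteq S$ and $T\ne[1..n]$.*

*Proof.* Let $u^*$ and $v^*$ be the suprema of $u$ and $v$ over its continuations. Let $x^A$ be the left Perron vector of $A$ and $y^B$ the right Perron vector of $B$.

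Suppose $v^*=0$. Every continuation then has $x^T\bar B\ge0$ by (2). Since $x^T\bar By^B=0$, we get $x^T\bar B=0$, so $x=x^*$. By (1), $u\le(\bar Ay)_i+(1-y_i)u^*$ for all $i$. Averaging with weights $x^A$ gives $u\le(1-\min_ix^A_i)u^*$. Hence $u^*=0$. Now (2) gives $\bar Ay\le0$, which similarly forces $y=y^*$. By induction, every history has positive probability and is followed by $(x^*,y^*)$. This is a contradiction, so $v^*>0$.

If a continuation has some $j\in T\setminus S$, then (1) gives $v\le v^*-b_{\min}$. If it has $T=[1..n]$, then averaging (1) with weights $y^B$ gives $v\le(1-\min_jy^B_j)v^*$. So any continuation with $v$ close enough to $v^*$ has both required properties. ∎

*Proof of Theorem 3.* Let $X_{t+1}$ be the set of points of $X_t$ that are supported by $X_t$. By Lemma 5, each $X_t$ contains the gains of all NE.

We may choose witnesses $(u_{ij},v_{ij})\in X_t$ for all $i\ne j$, and impose the equations (1) for all $i$ and $j$ after multiplying them by $x_i$ and $y_j$, respectively. These are closed conditions, so each $X_t$ is compact. Taking convergent subsequences of witnesses shows that $\bigcap_tX_t$ supports each of its points. By Lemma 6, this intersection is exactly the set of gains of NE.

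The continuation in Lemma 7 has $u\ge a_{\min}$, by (2) for an action outside $T$. So the NE is unique iff no gain has $u\ge a_{\min}$. By compactness, this holds iff some $X_t$ has no such point. For each $t$, this is a first-order sentence over the reals, and it can be decided [10]. The algorithm tests $t=0,1,2,\dots$ in turn. ∎

## 4 Simulating Counter Machines in RUC Games

### 4.1 Programs and Gates

A *test* is a non-empty set $\Pi\subseteq\{3,5\}$. Let $\langle\Pi\rangle$ be the set of positive integers, including $1$, whose prime factors all lie in $\Pi$.

**Definition 2.** A *program* consists of $r$ states, including an initial state $s_0$, and finitely many instructions $(s,\mu,\Pi,s')$. Here $s,s'$ are states, $\mu\in\{3,5,\frac13,\frac15\}$, and $\Pi$ is a test. The instruction *applies* to the configuration $(s,m)$ if $\mu m\in\langle\Pi\rangle$, and it then leads to $(s',\mu m)$. A *run* is a sequence of such steps.

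Programs simulate two-counter machines by storing the counters $(\nu_1,\nu_2)$ as $m=3^{\nu_1}5^{\nu_2}$. With the test $\{3,5\}$, the factor $3$ increments the first counter, and the factor $\frac13$ decrements it provided it is positive. The factors $5$ and then $\frac15$, with the test $\{5\}$, check that it is zero. The second counter is symmetric. The factors $3$ and then $\frac13$, with the test $\{3,5\}$, give a jump. A halting state has no instructions.

**Parameters.** Fix a program, an input $m_0\in\langle\{3,5\}\rangle$, and a rational $\varepsilon\in(0,1]$. Let
$$D=2000r,\qquad q=\frac{D+1}{2D+1},\qquad \chi=p^2+(1-p)^2,\qquad L=\frac{\chi D}{1-\chi},$$
where the rational $p\in(0,\frac12)$ is small enough that $\varepsilon L\ge4D$. For a rational $\delta>0$, let
$$\lambda=\delta^{-2},\qquad H=L+D+\delta,\qquad W=H+\delta.$$
Note that $\frac12<q<\frac23$ and $\chi H-L=\chi\delta$.

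All statements below are for sufficiently small $\delta$, and asymptotic notation refers to $\delta\to0$. The threshold for $\delta$ and the implied constants may depend on the program, on $\varepsilon$ and on the number of actions, but not on $m_0$.

**Labels.** A *label* $\ell$ is the symbol $\bot$, a test, or a state. Labels receive distinct *centers* $z_\ell$, and *scales* $\kappa_\ell$, as follows.

| Kind of label | $z_\ell-L$ | $\kappa_\ell$ |
|---|---|---|
| $\bot$ | $0$ | $0$ |
| test | $600r+1,\ 600r+2,\ 600r+3$ | $120r$ |
| state | $1200r+1,\dots,1200r+r$ | $6r$ |

We also call $L+D$ a center. The pair $(\ell,m)$ will be represented by the max player's gain
$$\varphi_\ell(m)=z_\ell-\frac{\kappa_\ell}{1+\lambda^2m}.$$
For $m\ge1$, this equals $z_\ell+O(\delta^4)$, uniformly in $m$.

**Gates.** A *gate* is a matrix $G$ with two rows, named *side* and *main*, together with a value $w$ and a tolerance $\tau$. We use three kinds.

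1. The *start gate* has one column, with both entries $H-\varphi_{s_0}(m_0)$. It has $w=H$ and $\tau=0$.
2. Each test $\Pi$ is the *source* of a *stop gate*. This has one column, with both entries $\varphi_\Pi(1)-L$. It has $w=\varphi_\Pi(1)$ and $\tau=0$.
3. A *multiplication gate* has a source $\ell$, a factor $\mu$, and one column for each of its *targets* $k$. It has $w=z_\ell$, $\tau=\delta$, and
$$G_{\mathrm{side},k}=z_\ell-qd_k-L,\qquad G_{\mathrm{main},k}=z_\ell+(1-q)d_k-z_k,\qquad d_k=\frac{q\kappa_k-\mu\kappa_\ell}{q(1-\mu)}.\tag{3}$$

Each instruction $(s,\mu,\Pi,s')$ gets a multiplication gate with source $s$, factor $\mu$, and targets $\bot,\Pi,s'$. In addition, for each test $\Pi$ and each $\mu$ with $1/\mu\in\Pi$, there is a multiplication gate with source $\Pi$, factor $\mu$, and targets $\bot,\Pi$.

**Lemma 8.** *All gate entries are positive. In each multiplication gate, $d_\bot$ and $d_\Pi$ are non-zero and have opposite signs.*

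*Proof.* Positivity is clear for start and stop gates. In a multiplication gate, both $1/|1-\mu|$ and $\mu/|1-\mu|$ are at most $\frac32$, so $|d_k|\le540r$. Hence $G_{\mathrm{side},k}>0$.

If $k$ and $\ell$ are of different kinds, then $z_\ell-z_k\ge600r-2$, so $G_{\mathrm{main},k}>0$. Otherwise $d_k=\kappa_\ell(1-\mu/q)/(1-\mu)\ge\kappa_\ell/2$, so $(1-q)d_k\ge r>|z_\ell-z_k|$.

The claim about signs follows from $q\kappa_\Pi>\mu\kappa_\ell>0$. ∎

Let $x^\circ=(1-q,q)$, a distribution on (side, main). For each gate, fix a full-support rational distribution $y^\circ$ on its columns, independent of $\delta$. For multiplication gates we require $\sum_ky^\circ_kd_k=0$, which Lemma 8 makes possible.

The next lemma explains (3): making the min player indifferent multiplies $m$ by $\mu$.

**Lemma 9.** *Fix a multiplication gate with source $\ell$ and factor $\mu$, and a real $m>0$. Put $x=(1-\xi,\xi)$, $u_{\mathrm{main},\bot}=L$, and $u_{\mathrm{side},k}=L$ for every target $k$. Then the equations $\varphi_\ell(m)=\sum_ix_i(G_{ik}+u_{ik})$, one for each target, have the unique solution*
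$$\xi=\frac{q(1+\lambda^2\mu m)}{\mu(1+\lambda^2m)},\qquad u_{\mathrm{main},k}=\varphi_k(\mu m).$$

*Proof.* Let $\gamma=1/(1+\lambda^2m)$. The equation for $k$ reads
$$-\kappa_\ell\gamma=(\xi-q)d_k-\xi(z_k-u_{\mathrm{main},k}).$$
For $k=\bot$, it says that $\xi-q=q\gamma(1-\mu)/\mu$, which gives the stated $\xi$. The others then become $\xi(z_k-u_{\mathrm{main},k})=q\kappa_k\gamma/\mu$, that is, $z_k-u_{\mathrm{main},k}=\kappa_k/(1+\lambda^2\mu m)$. ∎

### 4.2 The Payoff Matrices

The $n$ actions are the following, all distinct:

- two *base actions*, forming the set $K=\{1,2\}$;
- one action for each row and each column of each gate;
- a *guard* $\hat\jmath$ for each gate column $j$;
- any number of spare actions.

The rows of the start gate are the *start rows*. Its column is $c$, with guard $\hat c$.

Both diagonals are zero. Each off-diagonal cell is defined by the first rule below that applies to it. In rules 3–7, we have $B_{ij}=(1+\varepsilon)A_{ij}$. The numbers $\alpha$ and $\omega$ are chosen in Lemma 10.

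1. (*Live cells.*) On the rows and columns of each gate, $A_{ij}=B_{ij}=G_{ij}$. Also,
$$A_{12}=B_{12}=\frac{\lambda+L}{1-p}-\lambda-H,\qquad A_{21}=B_{21}=\frac{\lambda+L}{p}-\lambda-H.$$
2. $A_{1\hat c}=\alpha$ and $B_{1\hat c}=(1+\varepsilon/2)\,\chi/((1-p)L\delta)$.
3. If $i,i'$ are the two rows of a gate, in either order, then $B_{i'i}=\big(x_i^\circ(\lambda+W)-(W-w-\tau)\big)/x^\circ_{i'}$.
4. If $j,k$ are columns of the same gate, then $A_{\hat\jmath k}=w-\tau+y_j^\circ$ for $k\ne j$, and $A_{\hat\jmath j}=w-\tau+y_j^\circ-1$.
5. If $i$ is a start row, then $A_{i\hat c}=4\lambda/\varepsilon$, and $A_{ij}=4L/\varepsilon$ for every row $j$ of another gate.
6. If $j$ is a start row, then $B_{ij}=\omega$. If $j$ is any other gate row, then $A_{ij}=1/(6nL)$.
7. In all remaining cells, $A_{ij}=L$.

Let $F=[1..n]\setminus K$ and $\Gamma=B-A$. Write $\bar A=A-\lambda I$ and $\bar B=B-(\lambda+W)I$. Lemma 10 will show that this agrees with our earlier notation.

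We record three identities, each verified by substitution. Let $\tilde x=(1-p,p)$ and $\tilde y=(p,1-p)$ be distributions on $K$. For $j\in K$,
$$(\tilde x^T\bar A)_j=L-(1-\tilde x_j)H,\quad(\bar A\tilde y)_j=L-(1-\tilde y_j)H,\quad-(\tilde x^T\bar B)_j=W-L-(1-\tilde x_j)\delta.\tag{4}$$
If $x$ is a distribution on the rows $i,i'$ of a gate, then
$$-(x^T\bar B)_i=W-w-\tau+\Lambda_i(x_i-x_i^\circ),\qquad\text{where }\Lambda_i=\lambda+W+B_{i'i}=\Theta(\lambda).\tag{5}$$
If $y$ is a distribution on the columns of a gate and $j$ is one of them, then
$$(\bar Ay)_{\hat\jmath}=w-\tau+y_j^\circ-y_j.\tag{6}$$

**Lemma 10.** *One can compute positive rationals $\omega=O(\delta)$ and $\alpha=O(1/\delta)$ such that the following hold.*

1. *The game is proper, $\rho_A=\lambda$, and $\rho_B=\lambda+W$.*
2. *$A\le B\le(1+\varepsilon)A$, and $\Gamma$ vanishes exactly on the diagonal and the live cells.*
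3. *The matrix $Z=(\lambda I-A[F,F])^{-1}$ exists, is non-negative, and has entries $O(\delta^2)$.*
4. *If $x\in\Delta_n$ satisfies $-(x^T\bar B)_j\le1/(6nL)$ for all $j$, then $x$ puts total probability $\Omega(1)$ on the start rows.*

The proof is in Appendix A. The only off-diagonal entries that are not $O(1)$ are those within $K$, those of rules 2 and 3, and those from the start rows to $\hat c$.

In any NE, $W-u-v$ is the cost minus the score, so it is non-negative. In particular, $u,v\le W$. Splitting off the first round gives
$$W-u-v=x^T\Gamma y+\sum_{i\in S,\ j\in T,\ i\ne j}x_iy_j(W-u_{ij}-v_{ij}).\tag{7}$$
Call a NE *tight* if $u+v=W$.

Suppose $x$ and $y$ are distributions on the rows and columns of one gate, and all gains involved lie on the line $u+v=W$. Then (1) becomes
$$u=\sum_{j\in T}y_j(G_{ij}+u_{ij})\quad(i\in S),\qquad u=\sum_{i\in S}x_i(G_{ij}+u_{ij})\quad(j\in T).\tag{8}$$
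The max player may deviate to a guard $\hat\jmath$ of this gate, and the min player may try to collide at one of its rows $i$. By (5) and (6), these instances of (2) say that
$$w-\tau+y_j^\circ-y_j\ \le\ u\ \le\ w+\tau-\Lambda_i(x_i-x_i^\circ).\tag{9}$$

### 4.3 Existence of a Second Nash Equilibrium

**Lemma 11.** *If the program has an infinite run from $(s_0,m_0)$, then some NE has gain $(L,W-L)$.*

*Proof.* Let $X$ consist of the points $(u,W-u)$ where $u$ is $L$, or $H$, or $\varphi_s(m)$ for a configuration $(s,m)$ of the run, or $\varphi_\Pi(m)$ for a test $\Pi$ and $m\in\langle\Pi\rangle$. All these values lie in $[L,H]$. By Lemma 6, it suffices to show that $X$ supports each of its points. We specify points by their first coordinates.

For $u=L$, use $\tilde x,\tilde y$ and $u_{12}=u_{21}=H$. Then (1) follows from (4). For $i,j\in F$, we have $(\bar A\tilde y)_i=L$ and $-(\tilde x^T\bar B)_j\le0$, so (2) holds.

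For $u=H$, use the start gate with $x^\circ$ and continue to $\varphi_{s_0}(m_0)$. For $u=\varphi_\Pi(1)$, use the stop gate of $\Pi$ with $x^\circ$ and continue to $L$. In both cases, (8) and (9) hold.

For $u=\varphi_s(m)$, use the gate of an instruction that the run executes at $(s,m)$. For $u=\varphi_\Pi(m)$ with $m>1$, use a gate with source $\Pi$ that divides by a prime factor of $m$. Take $x$ and the $u_{ik}$ from Lemma 9. These continuation points belong to $X$, the column equations in (8) hold, and $x=x^\circ+O(\delta^4)$.

In column $k$, the main value of $G_{ik}+u_{ik}$ minus the side value is $d_k+O(\delta^4)$. Since $d_\bot\ne d_\Pi$, we can shift mass $O(\delta^4)$ between these two columns of $y^\circ$ to get a distribution $y$ under which the two rows have equal averages. By the column equations, their common value is $u$. So (8) holds. Also, (9) holds because $\tau=\delta$, while $u-w$, $y_j-y_j^\circ$ and $\Lambda_i(x_i-x_i^\circ)$ are all $O(\delta^2)$.

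It remains to check the other instances of (2) when a gate is used. If $i$ is neither a row nor a guard of this gate, then $(\bar Ay)_i\le L\le u$. If $j$ is not a row of this gate, then $-(x^T\bar B)_j\le0\le W-u$. ∎

### 4.4 Uniqueness of Nash Equilibrium up to Equivalence

We now prove the converse. The first lemma turns an arbitrary non-Perron NE into an exactly tight one.

**Lemma 12.** *Every non-Perron NE has a continuation with gain $(H,\delta)$.*

*Proof.* Let $u^*$ be the supremum of $u$ over its continuations. We first show that $u^*$ is almost $H$, and then that a gain this large must be exactly $(H,\delta)$.

*Step 1: $u^*\ge H-O(\delta)$.* Take a continuation with $T\subseteq S$ and $T\ne[1..n]$, by Lemma 7. For $i\in T$, (1) gives $(\bar Ay)_i\ge-W$. For $i\notin T$, we have $(\bar Ay)_i\ge0$. All entries of $A[F,K]$ equal $L$, so
$$(\lambda I-A[F,F])\,y_F\le(W+L)\mathbf 1.$$
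Multiplying by $Z$ shows that $y$ puts mass $O(\delta^2)$ on $F$.

If a base action $i$ were missing from $T$, then (2) would give $u\ge(\bar Ay)_i=\Omega(\lambda)$, contradicting $u\le W$. Hence $K\subseteq T\subseteq S$, and some action of $F$ is missing from $T$. For that action, (2) gives $u\ge L-O(\delta^2)$.

On the other hand, average (1) over $i\in K$ with weights $\tilde x$. By (4) and $\alpha=O(1/\delta)$,
$$u\le\tilde x^T\bar Ay+(1-\tilde x^Ty)u^*=L-(1-\tilde x^Ty)(H-u^*)+O(\delta).$$
Since $1-\tilde x^Ty\ge p$, we get $u^*\ge H-O(\delta)$.

*Step 2: exactness.* Now take a continuation with $u\ge u^*-\delta$. Then $v=O(\delta)$, and $x^T\Gamma y=O(\delta)$ by (7). Let $\theta$ be the mass of $x$ on the start rows. By (2) and Lemma 10, $\theta=\Omega(1)$. Let $x'$ be $x$ conditioned on the start rows. For each start row $i$, (2) and (5) give
$$v\ge\theta\big(\delta+\Lambda_i(x'_i-x_i^\circ)\big)-(1-\theta)\omega.$$
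So $x'=x^\circ+O(\delta)$. Choosing $i$ with $x'_i\ge x_i^\circ$, we also get
$$v\ge\theta\delta-(1-\theta)\omega.\tag{10}$$

We claim that for every $j\ne c$,
$$(x'^T\Gamma)_j\ \ge\ 2(H-\bar A_{\hat cj})\ \ge\ 2D.\tag{11}$$
The second inequality holds because $\bar A_{\hat cj}\le L$. For the first, there are four cases.

- If $j=\hat c$, it says $4\lambda\ge2(H+\lambda)$.
- If $j$ is a start row, the left side is $\Omega(\lambda)$.
- If $j$ is another gate row, the left side is $4L\ge2H$.
- Otherwise, it says $\varepsilon L\ge2(D+\delta)$.

Let $\zeta=H-(\bar Ay)_{\hat c}$. Since $A_{\hat cc}=H$,
$$\zeta=\sum_{j\ne c}y_j(H-\bar A_{\hat cj})\ge D(1-y_c).$$
By (11), the start rows contribute at least $2\theta\zeta$ to $x^T\Gamma y$. Hence $y_c=1-O(\delta)$. It follows that $c\notin S$, since otherwise (1) would give $u\le-\lambda y_c+O(1)<0$.

Every action $i\ne c$ other than a start row has $\Gamma_{ic}\ge\varepsilon L$. Also, $u\ge H-\zeta$ by (2). Combining these facts with (7) and (10),
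$$2\theta\zeta+(1-\theta)y_c\,\varepsilon L\ \le\ x^T\Gamma y\ \le\ W-u-v\ \le\ \zeta+(1-\theta)(\delta+\omega).$$
As $x^T\Gamma y=O(\delta)$, we have $\theta=1-O(\delta)$. So $2\theta>1$ and $y_c\varepsilon L>\delta+\omega$, and the display forces $\zeta=0$ and $\theta=1$. Thus $u\ge H$ and $v\ge\delta$. Both are equalities, because $u+v\le H+\delta$. ∎

Next, we determine the first round of a tight NE.

**Lemma 13.** *All continuations of a tight NE are tight. Moreover, one of the following holds.*

1. *$S,T\subseteq K$ and $u=L$.*
2. *$S$ and $T$ are exactly the rows and the columns of one gate, $|u-w|\le\tau$, and $x=x^\circ+O(\delta)$.*

*Proof.* By (7), continuations are tight and $\Gamma$ vanishes on $S\times T$. Note that $|S|\ge2$, since otherwise (2) would give $v\ge\lambda+W$.

Suppose $i\in S\cap T\cap F$. As $|S|\ge2$, column $i$ contains a live cell, so $i$ is a gate column. Then row $i$ contains no live cell. So $T=\{i\}$ and $u=-\lambda$, which is impossible.

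Hence every cell of $S\times T$ lies in $K\times K$ or in a gate. These rectangles have pairwise disjoint row sets and pairwise disjoint column sets. So a single one contains $S\times T$.

Suppose it is a gate. Some column has $y_j\le y_j^\circ$ and some row has $x_i\ge x_i^\circ$, so (9) gives $|u-w|\le\tau$. Applying (9) again gives $y_j\ge y_j^\circ-2\tau$ and $x_i\le x_i^\circ+2\tau/\Lambda_i$ for all its columns and rows. This is case 2, and here $u\le H$.

Suppose it is $K\times K$. Then $S=K$, and averaging (1) with weights $\tilde x$ gives
$$u=L+\sum_{i\in K,\ j\in T,\ i\ne j}\tilde x_iy_j(u_{ij}-H).$$
Since $u_{ij}\le W$, we get $u\le L+\delta<H$. So every tight NE has $u\le H$. Applying this to the $u_{ij}$ improves the bound to $u\le L$. Finally, (2) for any $i\in F$ gives $u\ge L$. ∎

In case 2, we say that the NE *opens* with that gate. Centers differ from $L$ by distinct integers in $[0,D]$. So in a tight NE, $u$ is within $\delta$ of exactly one center, and that center determines the kind of first round.

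- If it is $L$, then $u=L$.
- If it is $L+D$, the NE opens with the start gate.
- If it is $z_\ell$ with $\ell\ne\bot$, the NE opens with a gate whose source is $\ell$.

**Definition 3.** For a label $\ell\ne\bot$ and a real $m>0$, a tight NE *encodes* $(\ell,m)$ if $u=\varphi_\ell(m)$ and $|u-z_\ell|\le\delta$.

**Lemma 14.** *Suppose a tight NE encodes $(\ell,m)$ and opens with a multiplication gate with factor $\mu$. Then for each target $k\ne\bot$, its continuation after $(\mathrm{main},k)$ encodes $(k,\mu m)$.*

*Proof.* Let $k$ be any target. The values $u_{\mathrm{side},k}$ and $u_{\mathrm{main},k}$ are within $\delta$ of centers $L+e$ and $z_k+e'$, where $e,e'$ are integers in $[-D,D]$. Substitute these and $x=x^\circ+O(\delta)$ into the column equation in (8). By (3), we get $(1-q)e+qe'=O(\delta)$.

So the integer $De+(D+1)e'$ is zero. Then $D+1$ divides $e$, which forces $e=e'=0$.

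Thus $u_{\mathrm{side},k}=L$ and $|u_{\mathrm{main},k}-z_k|\le\delta$ for every $k$. In particular, $u_{\mathrm{main},\bot}=L$. Lemma 9 now gives $u_{\mathrm{main},k}=\varphi_k(\mu m)$. ∎

**Lemma 15.** *Suppose a tight NE encodes $(s,m)$ for a state $s$. Then it opens with the gate of an instruction $(s,\mu,\Pi,s')$ that applies to $(s,m)$, and its continuation after $(\mathrm{main},s')$ encodes $(s',\mu m)$.*

*Proof.* The NE opens with the gate of some instruction $(s,\mu,\Pi,s')$. By Lemma 14, we only need to show that $\mu m\in\langle\Pi\rangle$.

The continuation after $(\mathrm{main},\Pi)$ encodes $(\Pi,\mu m)$. As long as the current continuation opens with a multiplication gate, follow that gate's cell $(\mathrm{main},\Pi)$. Each step divides the encoded number by a prime in $\Pi$.

This cannot go on forever, because $z_\Pi-\varphi_\Pi(m')\to\kappa_\Pi>\delta$ as $m'\to0$. So we reach the stop gate. Its tolerance is zero, so the encoded number is then exactly $1$. Hence $\mu m\in\langle\Pi\rangle$. ∎

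**Theorem 16.** *If the program has no infinite run from $(s_0,m_0)$, then the NE of the game of Section 4.2 is unique up to equivalence. Otherwise, the game has a NE that is strictly better for both players than the Perron equilibrium.*

*Proof.* The second claim is Lemma 11. For the first, take a non-Perron NE. By Lemmas 12 and 13, it has a tight continuation with $u=H$, which opens with the start gate. By (8), the next continuation encodes $(s_0,m_0)$. Repeated use of Lemma 15 produces an infinite run. ∎

### 4.5 Undecidability and Uncomputable Equilibria

In both proofs we may assume that $\varepsilon$ is rational and at most $1$. We obtain integer matrices by multiplying $A$ and $B$ by a common denominator.

*Proof of Theorem 1.* There is a deterministic two-counter machine for which the set of $\nu$ such that it halts from the counters $(\nu,0)$ is a complete recursively enumerable set [8]. Translate it into a program. Let $n_0$ be the number of non-spare actions of the resulting game, which depends only on the program.

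For given $n\ge n_0$ and $\varepsilon$, add $n-n_0$ spare actions and fix one $\delta$ that works for all $m_0$. The matrices for $m_0=3^\nu$ are computable from $\nu$. By Theorem 16, their NE is unique up to equivalence iff the machine halts. Theorem 3 gives the upper bound. ∎

*Proof of Theorem 2.* There is a decidable tree of binary strings that has infinite paths but no computable infinite path [6]. Consider a nondeterministic machine that starts with the empty string, repeatedly appends a bit of its choice, and halts if the string leaves the tree. Minsky's instruction-by-instruction simulation turns it into a nondeterministic two-counter machine, and hence into a program. This program has infinite runs but no computable infinite run. Theorem 16 gives part 1.

For part 2, suppose one strategy in a non-Perron NE is computable. As in Theorem 16, some history of positive probability has a continuation that encodes $(s_0,m_0)$. Build this finite history into an algorithm.

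Given a history whose continuation encodes $(s,m)$, the algorithm searches for an action that the computable strategy plays next with positive probability. The search ends, because positivity of a computable real can be confirmed in finite time. By Lemmas 13 and 15, the action identifies the opening gate, and so an instruction $(s,\mu,\Pi,s')$ that applies to $(s,m)$. The algorithm outputs this instruction, appends $(\mathrm{main},s')$ to the history, and repeats. This computes an infinite run, a contradiction. ∎

## 5 Discussion

In proper RUC games, the stationary NE is always unique, and two eigenvector computations find it. Whether history-dependent play adds another NE is nevertheless undecidable, even when the two matrices agree entrywise up to an arbitrarily small relative error. So no uniform multiplicative relaxation of the zero-sum hypothesis of [9] guarantees uniqueness, and no decidable condition characterizes it.

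Our matrices depend on $\varepsilon$ and have entries of very different sizes. We make no claim about small perturbations of one fixed zero-sum game, or about approximate equilibria. The constant $n_0$ comes from a universal machine and has not been optimized. It would be interesting to find the least number of actions for which uniqueness is undecidable.

## Appendix A: Setting the Perron Roots

*Proof of Lemma 10.* We choose $\omega$ first. This determines $B$ and every entry of $A$ except $\alpha$. All steps use rational arithmetic.

**The matrix $B$.** Let $R$ be the set of start rows, $J=[1..n]\setminus R$, and $M=-\bar B[J,J]$. The matrix $M$ does not involve $\omega$ or $\alpha$.

Define a positive vector $\pi$ on $J$. It equals $x^\circ$ on the rows of each gate other than the start gate, $2nL\tilde x$ on $K$, and $1$ elsewhere. Then $\pi^T\mathbf 1\le3nL$. We check that $(\pi^TM)_j\ge1$ for all $j\in J$.

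- If $j$ is a gate row, its own gate contributes $W-w-\tau\ge2$ by (5). The other actions subtract at most $3nL\cdot2/(6nL)=1$.
- If $j\in K$, the base actions contribute at least $2nLD$ by (4). The other actions subtract at most $2nL$.
- Otherwise, $(\pi^TM)_j\ge\lambda-O(1/\delta)$.

Hence $\psi=M^{-1}\mathbf 1$ exists and is positive, and $\mathbf 1^T\psi\le\pi^TM\psi\le3nL$.

The two start rows have the same entries in the columns $J$. So $\sigma=\sum_{j\in J}B_{ij}\psi_j$ does not depend on $i\in R$. Row $\hat c$ of $M\psi=\mathbf 1$ gives $\psi_{\hat c}=O(1/\lambda)$, and hence $\sigma=O(1)$. Averaging rows $1$ and $2$ with weights $\tilde x$ gives $1\le W(\psi_1+\psi_2)$, and hence $\sigma\ge L/W\ge\frac12$. Set $\omega=\delta/\sigma\le2\delta$.

The $2\times2$ matrix $-\bar B[R,R]$ has positive diagonal entries and negative off-diagonal entries. So there is a positive probability vector $\beta$ on $R$ for which the two entries of $-\bar B[R,R]\beta$ are equal. Averaging them with weights $x^\circ$ and using (5) shows that both are $\delta$.

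Now apply $\bar B$ to the positive vector that equals $\beta$ on $R$ and $\omega\psi$ on $J$. Each row in $R$ gives $-\delta+\omega\sigma=0$, and each row $i\in J$ gives $\omega-\omega(M\psi)_i=0$. Therefore $\rho_B=\lambda+W$.

For part 4, let $\theta$ be the mass of $x$ on $R$. Then
$$\tfrac12\ \ge\ -\sum_{j\in J}(x^T\bar B)_j\psi_j\ =\ (1-\theta)-\theta\sigma,$$
so $\theta\ge1/(2+2\sigma)=\Omega(1)$.

**The matrix $A$.** As $\delta\to0$, the matrix $A[F,F]/\lambda$ converges, uniformly in $m_0$. The non-zero entries of the limit lie between the two rows of a gate, or go from a start row to $\hat c$. The two entries belonging to a gate have product $(1+\varepsilon)^{-2}$, and row $\hat c$ is zero. So the limit is block triangular, with spectral radius $1/(1+\varepsilon)<1$. Part 3 follows by continuity.

We construct a positive vector $\eta$ with $\bar A\eta=0$ and $\eta_1+\eta_2=1$. Set $\eta_F=LZ\mathbf 1$, whose entries are $O(\delta^2)$. Since every entry of $A[F,K]$ is $L$, all rows in $F$ are then satisfied. Row $\hat c$ shows that $\lambda\eta_{\hat c}=L+O(\delta^2)$.

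Choose $\eta_1$ to satisfy row $2$, which reads $A_{21}\eta_1+O(\delta^2)=\lambda(1-\eta_1)$. This gives $\eta_1=p+O(\delta^2)$, so $1-\tilde x^T\eta=\chi+O(\delta^2)$.

Row $1$ is now equivalent to $\tilde x^T\bar A\eta=0$. By (4), this is the linear equation
$$L-\chi H+(1-p)\alpha\eta_{\hat c}+O(\delta^2)=0,$$
in which the error term does not involve $\alpha$. Since $\chi H-L=\chi\delta$, its solution is
$$\alpha=(1+O(\delta))\frac{\chi}{(1-p)L\delta}.$$
With this choice, $\rho_A=\lambda$ and $\alpha<B_{1\hat c}\le(1+\varepsilon)\alpha$. Together with Lemma 8 and the rules of Section 4.2, this proves parts 1 and 2. ∎

## References

[1] D. Abreu, D. Pearce, and E. Stacchetti. Toward a theory of discounted repeated games with imperfect monitoring. *Econometrica*, 58(5):1041–1063, 1990.

[2] P. Bouyer, N. Markey, and D. Stan. Mixed Nash equilibria in concurrent terminal-reward games. In *FSTTCS*, pages 351–363, 2014.

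[3] L. Brice, T. A. Henzinger, and K. S. Thejaswini. Algorithms for equilibria in concurrent stopping games. arXiv:2607.24219, 2026.

[4] J. Dargaj and J. G. Simonsen. A complete characterization of infinitely repeated two-player games having computable strategies with no computable best response under limit-of-means payoff. arXiv:2005.13921, 2020.

[5] I. Gilboa and E. Zemel. Nash and correlated equilibria: Some complexity considerations. *Games and Economic Behavior*, 1(1):80–93, 1989.

[6] S. C. Kleene. Recursive functions and intuitionistic mathematics. In *Proceedings of the International Congress of Mathematicians (1950)*, volume 1, 1952.

[7] H. W. Kuhn. Extensive games and the problem of information. In *Contributions to the Theory of Games II*. Princeton University Press, 1953.

[8] M. L. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

[9] A. Murhekar and E. Sharma. Nash equilibria of two-player matrix games repeated until collision. arXiv:2309.15870, 2023.

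[10] A. Tarski. *A Decision Method for Elementary Algebra and Geometry*. University of California Press, 1951.

[11] M. Ummels and D. Wojtczak. The complexity of Nash equilibria in stochastic multiplayer games. *Logical Methods in Computer Science*, 7(3:20), 2011.
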